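\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cn}[1]{[\![#1]\!]}

\title{A priori error bounds for Gramian-based dimension reduction of linear equations driven by fractional Brownian motion with $H\geq 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with projection-based reduced order models for linear Young and Stratonovich equations driven by a fractional Brownian motion with Hurst parameter $H\in[1/2,1)$. Jamshidi and Redmann bounded the error of such models for $H=1/2$. They assume that the full and the reduced system are mean square stable, and their bound contains the retained eigenvalues of the Gramians. For every $H\in[1/2,1)$, on finite time intervals and without any stability assumption, we bound the error by an arbitrary power below $1/2$ of the sum of the truncated eigenvalues. The constant depends on norms of the balanced coefficients, but neither on the dimension nor on the retained eigenvalues. For each $H$, we show that the power $1/2$ fails in general for time-limited Gramians. It is attained in the stable Stratonovich setting with infinite Gramians, with a constant involving a gain of the reduced system. For a Hurwitz drift matrix, we further introduce Gramians that solve linear matrix inequalities. Given zero initial data and a deterministic control, they lead to an explicit bound by twice the sum of the truncated singular values times an exponential factor whose rate is optimal.
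\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large dynamical system by a small one with nearly the same output. Methods based on Gramians are attractive because their error can often be related to the eigenvalues that are discarded. The classical result of this type is the bound for deterministic balanced truncation \cite{Glover}. For Ito equations, error bounds can be found in \cite{BDR,BR,RP}. Their proofs use Lyapunov equations or inequalities, which are available since the driver has independent increments.\smallskip

Jamshidi and Redmann \cite{JR} extended Gramian-based MOR to systems driven by a fractional Brownian motion (fBm) with $H\in[1/2,1)$. Their error analysis \cite[Theorem 5.4]{JR} covers $H=1/2$. It requires mean square stability of the full system and of the reduced order model (ROM), although projection can destroy this property \cite[Example 5.3]{JR}. Moreover, the bound involves the matrix $\Sigma_1$ of retained eigenvalues in addition to the matrix $\Sigma_2$ of truncated ones. For general geometric rough drivers, Redmann and Riedel \cite{RR} showed that the kernels of Ito Gramians can be removed without error. We are not aware of an earlier bound for the truncation of nonzero eigenvalues when $H>1/2$.

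Our main result, Theorem \ref{thm_main}, provides such a bound for the Gramians and the ROM of \cite{JR}. For $H\in[1/2,1)$, $T<\infty$, $\delta\in(0,1)$, zero initial data and normalized input and output matrices, it reads
\begin{equation}\label{intro}
\sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|\leq c\,\big(\|A_{12}\|+(1+\|A\|)^{1-H}\big)\,\tr(\Sigma_2)^{\frac{1-\delta}{2}}\,\|u\|_{L^2_T}.
\end{equation}
Here, $A$ is the balanced drift matrix and $A_{12}$ its upper right block. The constant $c$ is not explicit. It depends only on $H$, $T$, $\delta$, the number of drivers, a bound on the balanced noise coefficients and a one-sided bound on $A$. Stability is not needed. For every $H$, the estimate becomes false for $\delta=0$, and no exponent below $1-H$ works for all $\delta$. Under the hypotheses of \cite[Theorem 5.4]{JR}, we also eliminate $\Sigma_1$ uniformly in $T$ and without the loss of $\delta$ (Proposition \ref{prop_strat}).

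A second difficulty raised in \cite{JR} is that no algebraic relation for the Gramians is known if $H>1/2$. For Hurwitz $A$ and zero initial data, we show that they are dominated by solutions of linear matrix inequalities. Balancing these solutions gives an explicit bound for deterministic controls (Theorem \ref{thm_alg}).

The proofs build on several known ideas. Wick's formula and the positive correlation of the increments were used for iterated integrals of fBm in \cite{BC,NNRT}, see also \cite{BZ}. We need a Hilbert space valued and conditional version. Inferring that the coefficients of a small process are small is the principle behind Norris' lemma, see \cite{BH} for fBm. We apply this principle to expansions of arbitrary order, so that almost no power is lost. The deterministic step in Theorem \ref{thm_alg} is a balanced truncation estimate for systems with resets, of the type proved in \cite{GPLWA,SR}.\smallskip

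Section \ref{sec2} contains upper and lower bounds for iterated integrals. The full and the reduced system are introduced in Section \ref{sec3}. Section \ref{sec4} deals with fundamental solutions and Gramians. The error bounds are proved in Section \ref{sec5}, and the examples in Section \ref{sec6} show in which sense they are optimal.

\section{Fractional Brownian motion and iterated integrals}\label{sec2}

Let $W=(W_1,\dots,W_q)$ consist of independent fBm with $H\in[1/2,1)$. The symbol $\circ\,dW$ stands for the Young integral if $H>1/2$ and for the Stratonovich integral if $H=1/2$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|Y\|_{L^p}=(\E\|Y\|_F^p)^{1/p}$.

The quantities that we estimate depend only on the law of $W$. Hence, we may use the representation \cite{MvN}
\[
W(t)=c_H\int_{\R}\big[(t-v)_+^{H-1/2}-(-v)_+^{H-1/2}\big]d\beta(v)
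\]
with a two-sided Brownian motion $\beta$, where $W=\beta$ if $H=1/2$. Let $\G_s$ be generated by the increments of $\beta$ before time $s$. For $t\geq s$, we have
\[
W(t)-W(s)=m^s(t)+\tilde W^s(t),\qquad \tilde W^s(t)=c_H\int_s^t(t-v)^{H-1/2}d\beta(v),
\]
where $m^s$ is $\G_s$-measurable and $\tilde W^s$ is independent of $\G_s$. The kernels are nondecreasing in $t$. Therefore, the increments of $W$ have nonnegative covariances, and so do those of $\tilde W^s$.

The process $m^s$ vanishes for $H=1/2$. Otherwise, it is smooth on $(s,\infty)$, and the components of $\dot m^s(t)$ are centered Gaussian with standard deviation $c(t-s)^{H-1}$. Fix $T<\infty$. By Minkowski's inequality, $V_s:=\int_s^{s+T}\|\dot m^s(t)\|dt$ satisfies $\|V_s\|_{L^k}\leq c\sqrt k$ for all $k\geq1$. Thus, $V_s$ has all exponential moments. Its law does not depend on $s$.

We often replace $W$ by its piecewise linear interpolation on a dyadic partition of an interval $[s,t]$ and denote the derivative of the interpolation by $\xi$. Solutions of linear equations with the interpolated driver converge to the Young/Stratonovich solutions, uniformly on $[s,t]$ in probability (Wong--Zakai, see \cite{FV}). Consequently, moment bounds that are uniform in the partition carry over by Fatou's lemma. We set $\Delta_k=\{s<t_1<\dots<t_k<t\}$.

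\begin{lemma}\label{lem_wick}
Let $0<t-s\leq T$, $\kappa_i\geq0$, $\kappa^2=\sum_{i=1}^q\kappa_i^2$ and $b_k\in[0,1]$. For $k\geq 0$ and $\alpha=(i_1,\dots,i_k)\in\{1,\dots,q\}^k$, let $f_\alpha$ be a deterministic measurable map from $\Delta_k$ to a real separable Hilbert space with $\|f_\alpha\|\leq b_k\kappa_{i_1}\cdots\kappa_{i_k}$. Define
\[
F=\sum_{k\geq0}\sum_{\alpha}\int_{\Delta_k}f_\alpha(t_1,\dots,t_k)\,\xi_{i_1}(t_1)\cdots\xi_{i_k}(t_k)\,dt_1\cdots dt_k
\]
and $Z=\sum_i\kappa_i(W_i(t)-W_i(s))$. Then, for each even integer $p\geq2$,
\begin{align}
\E\|F\|^p&\leq\E\Big(\sum_{k\geq0}b_k\frac{Z^k}{k!}\Big)^p\leq e^{p^2\kappa^2(t-s)^{2H}/2},\label{wick}\\
\E\big[\|F\|^p\,\big|\,\G_s\big]&\leq e^{p\kappa V_s+p^2\kappa^2(t-s)^{2H}/2}.\label{wick_cond}
\end{align}
\end{lemma}
\begin{proof}
We expand $\langle F,F\rangle^{p/2}$. Sums, integrals and expectations can be interchanged because $\exp(p\sum_i\kappa_i\int_s^t|\xi_i|)$ is integrable. Each integrand is a deterministic coefficient times a product of values of $\xi$. By Wick's formula, such a product has a nonnegative mean. We thus obtain an upper bound if we replace each $f_\alpha$ by the scalar $b_k\kappa_{i_1}\cdots\kappa_{i_k}$. This turns $F$ into $\sum_kb_kZ^k/k!$. Since all moments of $Z$ are nonnegative, the result is at most $\E e^{pZ}$, which yields \eqref{wick}.

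Next, write $\xi=\mu+\zeta$ according to the decomposition into $m^s$ and $\tilde W^s$. Products of values of $\zeta$ have nonnegative means, so that
\[
\Big|\E\Big[\prod_j\xi_{i_j}(t_j)\,\Big|\,\G_s\Big]\Big|\leq\E\Big[\prod_j\big(|\mu_{i_j}(t_j)|+\zeta_{i_j}(t_j)\big)\,\Big|\,\G_s\Big].
\]
The same replacement bounds the left side of \eqref{wick_cond} by $\E[\exp(p\sum_i\kappa_i\int_s^t(|\mu_i|+\zeta_i))\,|\,\G_s]$. It remains to use $\sum_i\kappa_i\int_s^t|\mu_i|\leq\kappa V_s$ and $\E\tilde W^s_i(t)^2\leq(t-s)^{2H}$.
\end{proof}

Set $W_0(t)=t$. For a word $w=(i_1,\dots,i_L)$ with letters in $\{0,\dots,q\}$ and length $|w|=L$, let
\[
S^w(\theta)=\int_{0<t_1<\dots<t_L<\theta}\circ\,dW_{i_1}(t_1)\cdots\circ dW_{i_L}(t_L),\qquad\theta\in[0,1],
\]
with $S^\emptyset=1$. Suppose that $w$ has $k=k(w)$ nonzero letters $\alpha_1,\dots,\alpha_k$, surrounded by blocks of $l_0,\dots,l_k\geq0$ zeros, and let $l=\sum_jl_j$. If $W$ is replaced by an absolutely continuous path $g$, then $S^w(\theta)$ becomes
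\begin{equation}\label{sig_kernel}
S^w(\theta;g)=\int_{0<t_1<\dots<t_k<\theta}\ \prod_{j=0}^k\frac{(t_{j+1}-t_j)^{l_j}}{l_j!}\ \prod_{j=1}^k\dot g_{\alpha_j}(t_j)\,dt_1\cdots dt_k,
\end{equation}
where $t_0=0$ and $t_{k+1}=\theta$. The first product is at most $1/l!$ by the multinomial theorem. Hence, \eqref{wick} gives $\|S^w(\theta)\|_{L^p}\leq(pqk)^{k/2}/(k!\,l!)$ for even $p$. There are at most $2^{k+l}q^k$ words with given $k$ and $l$, so that
\begin{equation}\label{sig_sum}
\sum_w\lambda^{|w|}\sup_{\theta\in[0,1]}\|S^w(\theta)\|_{L^p}<\infty\qquad\text{for all }\lambda>0,\ 1\leq p<\infty.
\end{equation}
The same termwise bounds hold for the interpolated drivers. As iterated integrals solve linear equations, their approximations therefore converge in every $L^p$.

We also need a lower bound that holds conditionally on the past. For a matrix valued process $F$ on $[0,1]$, we write $\cn{F}^2=\int_0^1\E[\|F(\theta)\|_F^2\,|\,\G_0]\,d\theta$.

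\begin{lemma}\label{lem_lower}
For each $M\in\mathbb N$, there is a random variable $\Gamma$, whose moments are finite and depend only on $H,q,M$, such that
\[
\sum_{|w|\leq M}\|Y_w\|_F\leq\Gamma\,\cn{F},\qquad F=\sum_{|w|\leq M}Y_wS^w,
\]
for all $\G_0$-measurable matrices $Y_w$ of any common size.
\end{lemma}
\begin{proof}
We view the probability space as the product $\Omega^-\times\Omega^+$ of the past and the future of $\beta$. Let $J_k$ be the projection onto the $k$th Wiener chaos of $\Omega^+$, applied with the past fixed. An approximation of $S^w(\theta)$ is a homogeneous polynomial of degree $k(w)$ in increments of $m^0+\tilde W^0$. Its part of degree $k(w)$ in $\tilde W^0$ does not involve $m^0$. Passing to the limit in $L^2$, we find that $J_kS^w=0$ for $k>k(w)$ and that $\psi_w:=J_{k(w)}S^w$ does not depend on the past.

We claim that, for fixed $k$, the functions $\psi_w$ with $k(w)=k$ are linearly independent in $L^2([0,1]\times\Omega^+)$. Let $g(0)=0$ and $\dot g\in C_c^\infty((0,1);\R^q)$. By Abel inversion, a suitable multiple $\phi$ of $v\mapsto 1_{[0,1]}(v)\int_0^v(v-s)^{1/2-H}\ddot g(s)ds$ satisfies $c_H\int_0^t(t-v)^{H-1/2}\phi(v)dv=g(t)$ on $[0,1]$. Let $U$ be the $k$-fold Wiener integral of $\phi^{\otimes k}$. Gaussian integration by parts for the approximating polynomials gives, in the limit,
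\[
\E[\psi_w(\theta)U]=\E[S^w(\theta)U]=k!\,S^w(\theta;g).
\]
A finite relation $\sum_wa_w\psi_w=0$ thus implies $\sum_wa_wS^w(\theta;g)=0$. By continuity, this holds for all $\theta\in[0,1]$ and all $\dot g\in L^1$. Fix $0<t_1<\dots<t_k<\theta$ and letters $\alpha_1,\dots,\alpha_k$. We choose $\dot g=\sum_j\lambda_je_{\alpha_j}\varphi_j$ with approximate Dirac masses $\varphi_j$ at $t_j$, extract the coefficient of $\lambda_1\cdots\lambda_k$ and let the $\varphi_j$ concentrate. According to \eqref{sig_kernel}, we obtain
\[
\sum_wa_w\prod_{j=0}^k\frac{(t_{j+1}-t_j)^{l_j}}{l_j!}=0,
\]
where the sum runs over the words with nonzero letters $\alpha_1,\dots,\alpha_k$. The $k+1$ gaps vary in an open set, and different words give different monomials. Hence, all $a_w$ vanish and the claim follows.

Now, set $\gamma_k=\sum_{k(w)=k,\,|w|\leq M}\|Y_w\|_F$ and $R=\max_{|w|\leq M}\cn{S^w}$. We have
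\[
\sum_{k(w)=k}Y_w\psi_w=J_kF-\sum_{k(w)>k}Y_wJ_kS^w.
\]
The Gram matrix of the $\psi_w$ on the left is deterministic and positive definite. We use this entry by entry, together with the fact that $J_k$ is a contraction for $\cn{\cdot}$. The result is $\gamma_k\leq c(\cn F+R\sum_{j>k}\gamma_j)$ with $c=c(H,q,M)$. Downward induction from $k=M$ proves the assertion with $\Gamma=c'(1+R)^M$. All moments of $R$ are finite by \eqref{sig_sum} and Jensen's inequality.
\end{proof}

\section{Setting and reduced system}\label{sec3}

We study the system
\begin{equation}\label{fom}
\begin{split}
dx(t)&=[Ax(t)+Bu(t)]dt+\sum_{i=1}^qN_ix(t)\circ dW_i(t),\qquad x(0)=X_0z,\\
y(t)&=Cx(t),\qquad t\in[0,T],
\end{split}
\end{equation}
with real matrices, state space $\R^n$ and $\|u\|_{L^2_T}^2:=\E\int_0^T\|u(t)\|^2dt<\infty$. We abbreviate $G=\begin{bmatrix}B&X_0\end{bmatrix}$.

A Petrov--Galerkin projection amounts to a change of coordinates followed by a truncation. \emph{Throughout, \eqref{fom} is written in the coordinates in which we truncate.} Given $1\leq r<n$, we partition
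\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
N_i=\begin{bmatrix}N_{i,11}&N_{i,12}\\N_{i,21}&N_{i,22}\end{bmatrix},\quad
G=\begin{bmatrix}G_1\\G_2\end{bmatrix}=\begin{bmatrix}B_1&X_{0,1}\\B_2&X_{0,2}\end{bmatrix},\quad
C=\begin{bmatrix}C_1&C_2\end{bmatrix}
\]
with $A_{11}\in\R^{r\times r}$. The ROM is
\begin{equation}\label{rom}
\begin{split}
dx_r(t)&=[A_{11}x_r(t)+B_1u(t)]dt+\sum_{i=1}^qN_{i,11}x_r(t)\circ dW_i(t),\qquad x_r(0)=X_{0,1}z,\\
y_r(t)&=C_1x_r(t).
\end{split}
\end{equation}
Let $\omega,\kappa\geq0$ be numbers with
\begin{equation}\label{coef}
A+A^\top\leq2\omega I,\qquad\sum_{i=1}^q\|N_i\|^2\leq\kappa^2.
\end{equation}
Such numbers always exist, and the coefficients of \eqref{rom} satisfy \eqref{coef} with the same $\omega$ and $\kappa$.

\section{Estimates for fundamental solutions and Gramians}\label{sec4}

\subsection{Fundamental solutions}

Let $\Phi(t,s)$ and $\Phi_r(t,s)$ be the fundamental solutions of \eqref{fom} and \eqref{rom}. The second argument is dropped if it is zero. By \cite[Proposition 4.1 and Lemma 4.2]{JR}, we have
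\begin{equation}\label{voc}
x(t)=\Phi(t)X_0z+\int_0^t\Phi(t,s)Bu(s)ds,\qquad\Phi(t,s)\overset{d}{=}\Phi(t-s).
\end{equation}
For an interpolated driver, Picard iteration gives the Volterra series
\begin{equation}\label{volterra}
\Phi(t,s)=\sum_{k\geq0}\sum_{i_1,\dots,i_k}\int_{\Delta_k}e^{A(t-t_k)}N_{i_k}\cdots e^{A(t_2-t_1)}N_{i_1}e^{A(t_1-s)}\prod_{j=1}^k\xi_{i_j}(t_j)\,dt_1\cdots dt_k.
\end{equation}
The second part of the next lemma is our substitute for independent increments.

\begin{lemma}\label{lem_fund}
Assume \eqref{coef} and $0\leq s\leq t\leq T$. With constants $c$ that depend only on $H,q,T,\omega,\kappa$ and the exponents, the following holds for $\Phi$ and likewise for $\Phi_r$.
\begin{itemize}
\item[(i)] $\|\Phi(t,s)Y\|_{L^p}\leq c\|Y\|_F$ for deterministic $Y$ and $1\leq p<\infty$.
\item[(ii)] $\|\Phi(t,s)Y\|_{L^p}\leq c\|Y\|_{L^{p_1}}$ for $\G_s$-measurable $Y$ and $1\leq p<p_1\leq2$.
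\end{itemize}
\end{lemma}
\begin{proof}
The kernels in \eqref{volterra} have spectral norm at most $e^{\omega T}\|N_{i_1}\|\cdots\|N_{i_k}\|$, so that \eqref{wick} yields (i). We apply \eqref{wick_cond} to $\Phi(t,s)v$ for $v\in\mathbb Q^n$ and obtain, almost surely,
\[
\E[\Phi(t,s)^\top\Phi(t,s)\,|\,\G_s]\leq\Lambda^2I,\qquad\Lambda=e^{\omega T+\kappa V_s+\kappa^2T^{2H}}.
\]
The conditional Jensen inequality leads to $\E\|\Phi(t,s)Y\|_F^p\leq\E[\Lambda^p\|Y\|_F^p]$ for $p\leq 2$. Since $\Lambda$ has all moments, H\"older's inequality gives (ii).
\end{proof}

Let $N_0=A$ and $N_w=N_{i_L}\cdots N_{i_1}$ for $w=(i_1,\dots,i_L)$. We further use the stochastic Taylor series
\begin{equation}\label{chen}
\Phi(\theta)=\sum_wN_wS^w(\theta),\qquad\theta\in[0,1].
\end{equation}
It holds for interpolated drivers and passes to the limit in $L^p$ due to the termwise bounds behind \eqref{sig_sum}. In particular, $\Phi(\theta)$ is an $L^p$-valued entire function of the coefficients, uniformly in $\theta$.

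\subsection{Exact and algebraic Gramians}

The exact Gramians of \cite{JR} are
\[
P_T=\E\int_0^T\Phi(t)GG^\top\Phi(t)^\top dt,\qquad Q_T=\E\int_0^T\Phi(t)^\top C^\top C\Phi(t)dt.
\]
They are finite by Lemma \ref{lem_fund}. Their limits as $T\to\infty$, if they exist, are denoted by $P$ and $Q$. We add a further notion.

\begin{definition}\label{def_alg}
Positive definite matrices $\mathcal P,\mathcal Q$ are called \emph{algebraic Gramians} with weights $\nu_1,\dots,\nu_q>0$ if
\begin{align}
A\mathcal P+\mathcal PA^\top+BB^\top&\leq0,& A^\top\mathcal Q+\mathcal QA+C^\top C&\leq0,\label{lmi1}\\
N_i\mathcal PN_i^\top&\leq\nu_i^2\mathcal P,& N_i^\top\mathcal QN_i&\leq\nu_i^2\mathcal Q,\qquad i=1,\dots,q.\label{lmi2}
\end{align}
We set $\nu^2=\sum_i\nu_i^2$.
\end{definition}

For fixed weights, these are linear matrix inequalities that involve neither $H$ nor $T$. If $A$ is Hurwitz, then \eqref{lmi1} has positive definite solutions, and each of them satisfies \eqref{lmi2} for sufficiently large weights. If $A+A^\top<0$, large multiples of $I$ show that all weights $\nu_i\geq\|N_i\|$ are feasible.

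\begin{proposition}
If $X_0=0$, algebraic Gramians satisfy $P_T\leq e^{2\nu^2T^{2H}}\mathcal P$ and $Q_T\leq e^{2\nu^2T^{2H}}\mathcal Q$.
\end{proposition}
\begin{proof}
We regard $t\mapsto C\Phi(t)v$ as an element of $L^2(0,T)$. By \eqref{volterra}, its kernels are $1_{\{t>t_k\}}Ce^{A(t-t_k)}N_{i_k}\cdots N_{i_1}e^{At_1}v$. From \eqref{lmi1}, we know that $e^{A^\top s}\mathcal Qe^{As}\leq\mathcal Q$ for $s\geq0$ and $\int_0^Te^{A^\top s}C^\top Ce^{As}ds\leq\mathcal Q$. Together with \eqref{lmi2}, this bounds the norm of each kernel by $\nu_{i_1}\cdots\nu_{i_k}(v^\top\mathcal Qv)^{1/2}$. Now, \eqref{wick} with $p=2$ gives the claim for $Q_T$. The same argument applies to $s\mapsto B^\top\Phi(T,s)^\top v$, whose expected squared norm is $v^\top P_Tv$ by \eqref{voc}.
\end{proof}

\section{Error bounds for the reduced Young/Stratonovich equations}\label{sec5}

\subsection{Balancing and the error measure}

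Following \cite[Definition 5.1]{JR}, $P_T$-balancing is an orthogonal transformation after which $P_T=\Sigma=\diag(\Sigma_1,\Sigma_2)$ is diagonal, with the $r$ largest entries in $\Sigma_1$. After $P_T/Q_T$-balancing, we have $P_T=Q_T=\Sigma$. The same terms are used for the other Gramians. In arbitrary coordinates, let
\[
\eps^2:=\tr(P_{T,22}),
\]
where $P_{T,22}$ is the lower right $(n-r)\times(n-r)$ block of $P_T$. Then, $\eps^2=\tr(\Sigma_2)$ for $P_T$- and $P_T/Q_T$-balancing. For $P$- and $P/Q$-balancing, $\eps^2\leq\tr(\Sigma_2)$ because $P_T\leq P$. We measure the error by
\[
\mathcal E_T^2:=\E\int_0^T\|C\Phi(t)G-C_1\Phi_r(t)G_1\|_F^2\,dt.
\]
If we apply \eqref{voc} to the system with state $(x,x_r)$ and use the Cauchy--Schwarz inequality, we find
\begin{equation}\label{outputs}
\sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|\leq\mathcal E_T\|u\|_{L^2_T}\ \text{ if }z=0,\qquad\|y-y_r\|_{L^2_T}\leq\mathcal E_T\|z\|\ \text{ if }u=0.
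\end{equation}
In general, $y-y_r$ is the sum of these two contributions.

\subsection{A bound by the truncated eigenvalues for $H\in[1/2,1)$}

\begin{theorem}\label{thm_main}
Let $H\in[1/2,1)$, $T<\infty$ and $\delta\in(0,1)$. There is a constant $c=c(H,q,T,\omega,\kappa,\delta)$ such that every system \eqref{fom} with \eqref{coef} and every ROM \eqref{rom} satisfy
\begin{equation}\label{main}
\mathcal E_T\leq c\,K\,\|C\|\,\|G\|_F^\delta\,\eps^{1-\delta},\qquad K:=\|A_{12}\|+(1+\|A\|)^{1-H}.
\end{equation}
In particular, if $z=0$ and \eqref{rom} results from $P_T$-, $P_T/Q_T$-, $P$- or $P/Q$-balancing, then
\[
\sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|\leq c\,K\,\|C\|\,\|G\|_F^\delta\,\tr(\Sigma_2)^{\frac{1-\delta}2}\,\|u\|_{L^2_T}.
\]
\end{theorem}
\begin{proof}
By homogeneity, we can assume $\|G\|_F=1$. With $E_1=\begin{bmatrix}I_r&0\end{bmatrix}$ and $E_2=\begin{bmatrix}0&I_{n-r}\end{bmatrix}$, we set
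\[
X(t)=\Phi(t)G,\qquad X_1=E_1X,\qquad X_2=E_2X,\qquad e(t)=X_1(t)-\Phi_r(t)G_1.
\]
Then, $\eps^2=\E\int_0^T\|X_2\|_F^2dt$. Lemma \ref{lem_fund} (i) shows that
\begin{equation}\label{trivial}
\|X(t)\|_{L^4}+\|e(t)\|_{L^4}+\eps\leq c.
\end{equation}
Since $\mathcal E_T\leq\|C\|(\eps+\sqrt T\sup_t\|e(t)\|_{L^2})$, it suffices to prove
\begin{equation}\label{goal}
\sup_{t\in[0,T]}\|e(t)\|_{L^2}\leq cK\eps^{1-\delta}.
\end{equation}

We fix $M\in\mathbb N$ and $1<p<p_1<p_2<2$. They will be chosen in terms of $H$ and $\delta$, and $c$ may depend on them. Let $a=1+\|A\|$ and consider a grid $t_j=jh$, $h=T/J$, with
\[
\rho:=\max\{ah,h^H\}\leq1.
\]
We define $\hat N_0=hA$ and $\hat N_i=h^HN_i$ for $i\geq1$. The corresponding products are denoted by $\hat N_w$, and the products of the blocks $\hat N_{i,11}$ by $\hat N_{r,w}$. Both have norm at most $((1+\kappa)\rho)^{|w|}$.

The fBm $\theta\mapsto h^{-H}(W(t_j+\theta h)-W(t_j))$ is generated by a shifted and rescaled version of $\beta$ whose past is $\G_{t_j}$. Hence, Section \ref{sec2} applies to its iterated integrals $S^w_j$, with $\G_{t_j}$ in place of $\G_0$. By \eqref{chen},
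\begin{equation}\label{local}
\Phi(t_j+\theta h,t_j)=\sum_w\hat N_wS_j^w(\theta),\qquad\Phi_r(t_j+\theta h,t_j)=\sum_w\hat N_{r,w}S_j^w(\theta).
\end{equation}
Moreover, \eqref{sig_sum} and \eqref{trivial} give the tail estimate
\begin{equation}\label{tail}
\sum_{|w|>M}\big(\|\hat N_w\|+\|\hat N_{r,w}\|\big)\,\|S_j^w(\theta)X(t_j)\|_{L^2}\leq c\rho^M.
\end{equation}

\emph{Step 1: The Taylor coefficients of $X_2$ are small.} We introduce
\[
D_j=\sum_{|w|\leq M}\|E_2\hat N_wX(t_j)\|_F,\qquad\eps_j^2=\frac1h\,\E\int_{t_j}^{t_{j+1}}\|X_2(t)\|_F^2dt.
\]
By \eqref{local} and \eqref{tail}, the process $F_j(\theta)=\sum_{|w|\leq M}E_2\hat N_wX(t_j)S_j^w(\theta)$ differs from $X_2(t_j+\theta h)$ by at most $c\rho^M$ in $L^2$. Thus, $\cn{F_j}$ has $L^2$-norm at most $\eps_j+c\rho^M$. The coefficients of $F_j$ are $\G_{t_j}$-measurable. Lemma \ref{lem_lower} and H\"older's inequality therefore yield
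\begin{equation}\label{step1}
\|D_j\|_{L^{p_2}}\leq c(\eps_j+\rho^M).
\end{equation}

\emph{Step 2: The error of one step.} Consider
\[
d_j(\theta):=\big[E_1\Phi(t_j+\theta h,t_j)-\Phi_r(t_j+\theta h,t_j)E_1\big]X(t_j)=\sum_wR_wX(t_j)S_j^w(\theta),
\]
where $R_w=E_1\hat N_w-\hat N_{r,w}E_1$. We have $R_\emptyset=0$, and appending a letter $i\in\{0,\dots,q\}$ gives
\[
R_{(w,i)}=\hat N_{i,11}R_w+\hat N_{i,12}E_2\hat N_w.
\]
Here, $\|\hat N_{i,11}\|\leq1+\kappa$ and $\|\hat N_{i,12}\|\leq(1+\kappa)b$ with $b:=h\|A_{12}\|+h^H\leq2$. Induction on $|w|$ shows $\|R_wX(t_j)\|_F\leq cbD_j$ for $|w|\leq M$. We combine this with \eqref{sig_sum}, \eqref{tail}, \eqref{step1} and H\"older's inequality and obtain
\begin{equation}\label{step2}
\|d_j(\theta)\|_{L^{p_1}}\leq c(b\,\eps_j+\rho^M),\qquad\theta\in[0,1].
\end{equation}

\emph{Step 3: Accumulation of the errors.} For $t=t_k+\theta h$, it holds that $e(t)=\Phi_r(t,t_k)e(t_k)+d_k(\theta)$. As $e(0)=0$, this means
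\[
e(t)=d_k(\theta)+\sum_{j<k}\Phi_r(t,t_{j+1})d_j(1).
\]
Each $d_j(1)$ is $\G_{t_{j+1}}$-measurable, so that Lemma \ref{lem_fund} (ii) applies. Using \eqref{step2} and $\sum_j\eps_j\leq\sqrt{J/h}\,\eps=\sqrt T\eps/h$, we arrive at
\begin{equation}\label{step3}
\sup_{t\in[0,T]}\|e(t)\|_{L^p}\leq c\big(\|A_{12}\|+h^{H-1}\big)\eps+c\,h^{-1}\rho^M.
\end{equation}

\emph{Step 4: Choice of the parameters.} Let $\eta=\delta/2$ and take $M$ with $M\eta H\geq1+\eta+\frac1{1-H}$. If $\eps=0$, we let $h\to0$ in \eqref{step3} and get $e=0$, since $MH>1$. If $K\eps\geq1$, then \eqref{goal} follows from \eqref{trivial}.

In the remaining case, we have $0<\eps<1$ and $a\leq\eps^{-1/(1-H)}$. We choose $J=\lceil Ta\eps^{-\eta}\rceil$. Then, $h\leq\eps^\eta/a$, $h^{-1}\leq ca\eps^{-\eta}$ and $\rho\leq\eps^{\eta H}$. Consequently,
\[
h^{H-1}\leq c\,a^{1-H}\eps^{-\eta},\qquad h^{-1}\rho^M\leq c\,\eps^{M\eta H-\eta-\frac1{1-H}}\leq c\,\eps,
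\]
and \eqref{step3} becomes $\|e(t)\|_{L^p}\leq cK\eps^{1-\eta}$. Finally, $\|e(t)\|_{L^2}\leq\|e(t)\|_{L^p}^\vartheta\|e(t)\|_{L^4}^{1-\vartheta}$, where $\frac12=\frac\vartheta p+\frac{1-\vartheta}4$. We take $p$ so close to $2$ that $\vartheta(1-\eta)\geq1-\delta$. Since $K\geq1$, this and \eqref{trivial} prove \eqref{goal}.
\end{proof}

\begin{remark}
$P_T$-balancing is orthogonal, so that $\omega$, $\kappa$ and $\|A\|$ can be read off from the original model. For the spectral discretization of the heat equation in \cite{JR}, $\omega$ and $\kappa$ are then independent of $n$. For two-sided balancing, these numbers refer to the balanced realization. If an empirical Gramian $\bar P_T$ is diagonalized orthogonally, \eqref{main} remains applicable, and $\eps^2$ is at most the sum of the truncated eigenvalues of $\bar P_T$ plus the trace norm of $P_T-\bar P_T$.
\end{remark}

\begin{remark}
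Every approximation of $\Phi(\cdot)G$ whose columns lie in a fixed $r$-dimensional subspace has an $L^2(\Omega\times[0,T])$-error of at least $\tr(\Sigma_2)^{1/2}$, where $\Sigma_2$ comes from $P_T$-balancing. For $C=I$, the ROM therefore attains the best possible error up to the prefactor in \eqref{main} and the power $1-\delta$.
\end{remark}

\subsection{The stable Stratonovich setting ($H=1/2$)}

The factor in front of $\|u\|_{L^2_T}$ in \cite[Theorem 5.4]{JR} is a representation of $\mathcal E_\infty=\sup_T\mathcal E_T$. We show that it is controlled by $\Sigma_2$, in spite of the summand with $\Sigma_1$ that appears there. Let $A_N=A+\frac12\sum_{i=1}^qN_i^2$ and $\Delta=\sum_{i=1}^qN_{i,12}N_{i,21}$. The Ito form of the ROM with adapted forcing terms is
\begin{equation}\label{forced}
de=\big[(A_{N,11}-\tfrac12\Delta)e+f_0\big]dt+\sum_{i=1}^q[N_{i,11}e+f_i]dW_i,\qquad e(0)=0.
\end{equation}
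Let $\gamma$ be the smallest constant with $\E\int_0^\infty\|C_1e\|^2dt\leq\gamma^2\sum_{i=0}^q\E\int_0^\infty\|f_i\|^2dt$. It is finite if the ROM is mean square asymptotically stable, as Ito's formula for a strict quadratic Lyapunov function shows.

\begin{proposition}\label{prop_strat}
Let $H=1/2$ and $X_0=0$. Suppose that \eqref{fom} and \eqref{rom} are mean square asymptotically stable and that $P$- or $P/Q$-balancing is used. Then,
\[
\mathcal E_\infty\leq\Big(\|C_2\|+\gamma\big(\|A_{N,12}\|^2+\kappa^2+\tfrac12\kappa^2\|A_{N,22}\|\big)^{1/2}\Big)\tr(\Sigma_2)^{1/2}.
\]
\end{proposition}
\begin{proof}
The process $e$ from the previous proof solves \eqref{forced}, column by column, with $f_0=A_{N,12}X_2+\frac12\Delta X_1$ and $f_i=N_{i,12}X_2$. Since $\E\int_0^\infty XX^\top dt=\Sigma$ is diagonal, we have
\[
\sum_{i=0}^q\E\int_0^\infty\|f_i\|_F^2dt\leq(\|A_{N,12}\|^2+\kappa^2)\tr(\Sigma_2)+\tfrac14\tr(\Delta\Sigma_1\Delta^\top).
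\]
The Cauchy--Schwarz inequality and the lower right block of the Lyapunov equation $A_N\Sigma+\Sigma A_N^\top+\sum_{i=1}^qN_i\Sigma N_i^\top=-BB^\top$ give
\[
\tr(\Delta\Sigma_1\Delta^\top)\leq\kappa^2\sum_{i=1}^q\tr(N_{i,21}\Sigma_1N_{i,21}^\top)\leq-2\kappa^2\tr(A_{N,22}\Sigma_2)\leq2\kappa^2\|A_{N,22}\|\tr(\Sigma_2).
\]
The claim follows from $C\Phi B-C_1\Phi_rB_1=C_1e+C_2X_2$.
\end{proof}

\subsection{An explicit bound for algebraic Gramians}

Definition \ref{def_alg} is compatible with state space transformations. The usual balancing transformation thus achieves $\mathcal P=\mathcal Q=\Sigma$ with unchanged weights.

\begin{theorem}\label{thm_alg}
Let $H\in[1/2,1)$ and let $\mathcal P=\mathcal Q=\diag(\Sigma_1,\Sigma_2)$ be diagonal algebraic Gramians of \eqref{fom}. Suppose that $z=0$ and that $u$ is deterministic. Then, for all $T<\infty$ and all even integers $p\geq2$,
\begin{equation}\label{twice}
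\Big(\E\|y-y_r\|_{L^2(0,T)}^p\Big)^{1/p}\leq2\tr(\Sigma_2)\,e^{p\nu^2T^{2H}/2}\,\|u\|_{L^2(0,T)}.
\end{equation}
\end{theorem}
\begin{proof}
The upper left blocks of \eqref{lmi1} and \eqref{lmi2} show that $\Sigma_1$ satisfies the same inequalities for the ROM. By the triangle inequality, it is enough to remove a single state. So, let $\Sigma_2=\sigma$ be a scalar.

We fix $0<t_1<\dots<t_k<T$ and indices $i_1,\dots,i_k$, and we set $M_i=N_i/\nu_i$. Let $v=(v_1,v_2)$ solve $\dot v=Av+B\bar u$, $v(0)=0$, between the times $t_j$, and let it jump from $v$ to $M_{i_j}v$ at $t_j$. Here, $\bar u=u1_{[0,t_1]}$ if $k\geq1$ and $\bar u=u$ if $k=0$. Define $v_r$ in the same way with the truncated matrices. By \eqref{voc} and \eqref{volterra}, the Volterra kernel of $y-y_r\in L^2(0,T)$ at these times and indices is
\begin{equation}\label{err_kernel}
\nu_{i_1}\cdots\nu_{i_k}\,1_{(t_k,T)}\,(Cv-C_1v_r),
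\end{equation}
where $t_0=0$. We introduce $v_\pm=(v_1\pm v_r,v_2)$ and $\mathcal V=v_-^\top\Sigma v_-+\sigma^2v_+^\top\Sigma^{-1}v_+$. Between the jumps,
\[
\dot v_-=Av_-+\begin{bmatrix}0\\f\end{bmatrix},\qquad\dot v_+=Av_++2B\bar u-\begin{bmatrix}0\\f\end{bmatrix},\qquad f=A_{21}v_r+B_2\bar u.
\]
The contributions $\pm2\sigma v_2f$ to $\dot{\mathcal V}$ cancel. Therefore, \eqref{lmi1} implies
\[
\dot{\mathcal V}\leq-\|Cv_-\|^2+\sigma^2\big(4\bar u^\top B^\top\Sigma^{-1}v_+-\|B^\top\Sigma^{-1}v_+\|^2\big)\leq-\|Cv_-\|^2+4\sigma^2\|\bar u\|^2.
\]
At a jump with matrix $M=M_i$, the new values of $v_\pm$ have the same first blocks as $Mv_\pm$. Their last entries both equal $b=(Mv)_2$, whereas those of $Mv_\pm$ are $b\pm b'$ with $b'=M_{21}v_r$. These entries have the weight $\sigma$ in both parts of $\mathcal V$, and $2b^2\leq(b-b')^2+(b+b')^2$. Hence, the new value of $\mathcal V$ is at most
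\[
v_-^\top M^\top\Sigma Mv_-+\sigma^2v_+^\top M^\top\Sigma^{-1}Mv_+\leq\mathcal V.
\]
The last step uses \eqref{lmi2} and the equivalence of $M\Sigma M^\top\leq\Sigma$ and $M^\top\Sigma^{-1}M\leq\Sigma^{-1}$.

Since $\mathcal V(0)=0$ and $\mathcal V\geq0$, the function $Cv_-=Cv-C_1v_r$ has $L^2(0,T)$-norm at most $2\sigma\|u\|_{L^2(0,T)}$. So, the norm of \eqref{err_kernel} is bounded by $2\sigma\|u\|_{L^2(0,T)}\nu_{i_1}\cdots\nu_{i_k}$, and \eqref{wick} concludes the proof.
\end{proof}

The singular values in \eqref{twice} depend on the weights and on the chosen solutions of \eqref{lmi1} and \eqref{lmi2}. They can be larger than those of the exact Gramians, so that Theorems \ref{thm_main} and \ref{thm_alg} complement each other.

\section{Examples and optimality}\label{sec6}

In Sections \ref{sec61} and \ref{sec62}, we take $T=1$ and $X_0=0$. For a smooth function $g$ on $[0,1]$, let
\[
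I_t(g)=\int_0^tg(t-s)dW_1(s),\quad|g|_*^2=\E\int_0^1I_t(g)^2dt,\quad\ell(g)=\E\int_0^1\!\int_0^tI_s(g)\circ dW_1(s)\,dt.
\]
If $H=1/2$, then $|g|_*^2=\int_0^1(1-s)g(s)^2ds$ and $\ell(g)=g(0)/4$. If $H>1/2$ and $\alpha_H=H(2H-1)$, then
\begin{align*}
|g|_*^2&=\alpha_H\int_0^1\!\int_0^1(1-\max\{s,v\})|s-v|^{2H-2}g(s)g(v)\,ds\,dv,\\
\ell(g)&=\frac{\alpha_H}2\int_0^1(1-s)^2s^{2H-2}g(s)ds.
\end{align*}
For $g_a(s)=e^{-as}$ with $a\geq1$, these formulas yield
\begin{equation}\label{ga}
|g_a|_*\leq c\,a^{-H},\qquad\ell(g_a)\geq c^{-1}a^{1-2H}.
\end{equation}

\subsection{The dependence on the drift}\label{sec61}

\begin{proposition}
Let $H\in[1/2,1)$ and $\lambda<1-H$. For sufficiently small $\delta$, Theorem \ref{thm_main} becomes false if $(1+\|A\|)^{1-H}$ is replaced by $(1+\|A\|)^\lambda$, even for $P_T$-balancing.
\end{proposition}
\begin{proof}
Let $q=r=1$, $a\geq1$ and
\[
A=\begin{bmatrix}0&0\\0&-a\end{bmatrix},\qquad N_1=\begin{bmatrix}0&1\\1/a&0\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix}.
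\]
We have $\omega=0$, $\kappa=1$, $A_{12}=0$ and $C_1\Phi_rB_1\equiv1$. The Volterra kernels of $X=\Phi B$ of order at least three are bounded by $a^{-2}$. By \eqref{wick}, uniformly in $t$ and in $L^2$,
\[
X_1(t)=1+\frac1a\int_0^tI_s(g_a)\circ dW_1(s)+O(a^{-2}),\qquad X_2(t)=\frac1aI_t(g_a)+O(a^{-2}),
\]
and in the same way $X_1=1+O(a^{-1})$. Since $X_1$ is even and $X_2$ is odd in $W_1$, the matrix $P_T$ is diagonal. The system is hence $P_T$-balanced for large $a$. By \eqref{ga}, we then have $\eps\leq ca^{-1-H}$ and $\mathcal E_T\geq\E\int_0^1(X_1-1)dt\geq c^{-1}a^{-2H}$. As $a\to\infty$, the modified bound would force $\lambda\geq1-H-\delta(1+H)$.
\end{proof}

\subsection{The power of the truncated eigenvalues}\label{sec62}

\begin{proposition}
Let $H\in[1/2,1)$ and $q=2$. The ratio $\mathcal E_T/\tr(\Sigma_2)^{1/2}$ is unbounded over all $P_T$-balanced systems with $\|A\|\leq1$, $\kappa=2$, $\|B\|_F=\|C\|=1$ and $r=n-1$. In particular, Theorem \ref{thm_main} is false for $\delta=0$.
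\end{proposition}
\begin{proof}
For a pair $\mathbf f=(f_1,f_2)$ of polynomials, we set $I_t(\mathbf f)=\sum_{i=1}^2\int_0^tf_i(t-s)dW_i(s)$ and define $|\mathbf f|_*$ and $\ell(\mathbf f)$ as above. By independence, $|\mathbf f|_*^2=|f_1|_*^2+|f_2|_*^2$ and $\ell(\mathbf f)=\ell(f_1)$. Let $R>0$.

\emph{Step 1.} We construct $|\cdot|_*$-orthonormal pairs $\mathbf p_0,\dots,\mathbf p_d$ with
\begin{equation}\label{flag}
\mathbf p_k'=\sum_{j<k}a_{kj}\mathbf p_j,\qquad\ell(\mathbf p_d)\geq R.
\end{equation}
By \eqref{ga} and the Weierstrass theorem, there is a polynomial $g$ with $|g|_*=1$ and $\ell(g)\geq2R$. For $d>\deg g$, let $L_d$ be the Legendre polynomial of degree $d$, normalized in $L^2(0,1)$, and put $\mathbf f=(g,L_d/|L_d|_*)$. The Gram--Schmidt procedure applied to $\mathbf f^{(d)},\dots,\mathbf f',\mathbf f$ produces pairs with the first property in \eqref{flag}.

Let $\sum_{j=1}^d\phi_j\mathbf f^{(j)}$ be the orthogonal projection of $\mathbf f$ onto the span of its derivatives. Since $|\mathbf f|_*=\sqrt2$, the polynomial $F_d=\sum_j\phi_jL_d^{(j)}$ satisfies $|F_d|_*\leq\sqrt2|L_d|_*$. With $\mathcal JF(t)=\int_0^tF(s)ds$, we claim that
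\begin{equation}\label{weak}
\langle\mathcal J^jF_d,L_d\rangle_{L^2(0,1)}\to0\quad\text{as }d\to\infty,\text{ for each fixed }j\geq1.
\end{equation}
If $H=1/2$, then $|F_d|_*\leq\sqrt2$, and $\mathcal J$ is a Hilbert--Schmidt operator from $L^2((1-s)ds)$ to $L^2(0,1)$. As $L_d\to0$ weakly, \eqref{weak} follows. If $H>1/2$, the weakly singular kernel of $|\cdot|_*^2$ defines a compact operator on $L^2(0,1)$, so that $|L_d|_*\to0$. Furthermore, a suitable multiple $Z$ of $\int_0^1v^{1/2-H}d\beta_1(v)$ satisfies $\E[ZW_1(t)]=t$ on $[0,1]$. Thus, $\mathcal JF(t)=\E[ZI_t(F)]$ and $\|\mathcal JF\|_{L^2(0,1)}\leq c|F|_*$, which again gives \eqref{weak}.

Now, $L_d$ is orthogonal to all polynomials of lower degree. For $j\leq d$, the number $\langle\mathcal J^jL_d^{(i)},L_d\rangle$ is therefore zero if $i>j$ and equals $\langle\mathcal J^{j-i}L_d,L_d\rangle$ if $i\leq j$. The latter is one for $i=j$ and has modulus at most one otherwise. By induction on $j$, \eqref{weak} implies $\phi_j\to0$ for every fixed $j$. Hence,
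\[
\ell\Big(\mathbf f-\sum_j\phi_j\mathbf f^{(j)}\Big)=\ell(g)-\sum_{j\leq\deg g}\phi_j\ell(g^{(j)})\to\ell(g)\geq2R.
\]
The pair $\mathbf p_d$ is this residual divided by its norm, which is at most $\sqrt2$. This proves \eqref{flag} for large $d$. From now on, $d$ is fixed.

\emph{Step 2.} Let $n=d+2$, $B=C^\top=e_1$ and $\eta>0$. We define $A,N_1,N_2$ by requiring that $\Phi B=(\chi,\chi_0,\dots,\chi_d)^\top$ solves
\[
d\chi=\chi_d\circ dW_1,\qquad d\chi_k=\sum_{j<k}\eta^{k-j}a_{kj}\chi_j\,dt+\eta^{k+1}\chi\,\mathbf p_k(0)^\top\circ dW.
\]
The required norm bounds hold for small $\eta$, and they are invariant under orthogonal transformations. The equations for $\chi$ and $\eta^{-k-1}\chi_k$ depend on $\eta$ only through $\tau=\eta^{d+1}$. For $\tau=0$, they are solved by $1$ and $I_t(\mathbf p_k)$ due to \eqref{flag}. By \eqref{chen}, we obtain, uniformly in $t$ and in $L^2$,
\[
\chi(t)=1+\tau\int_0^tI_s(\mathbf p_d)\circ dW_1(s)+O(\tau^2),\qquad\eta^{-k-1}\chi_k(t)=I_t(\mathbf p_k)+O(\tau).
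\]
The processes $1,I(\mathbf p_0),\dots,I(\mathbf p_d)$ are orthonormal in $L^2(\Omega\times[0,1])$. Thus, $P_T=D(I+O(\tau))D$ with $D=\diag(1,\eta,\dots,\eta^{d+1})$. Separating the last coordinate, we find
\[
\tau^2P_T^{-1}=\begin{bmatrix}O(\eta^2)&O(\eta\tau)\\O(\eta\tau)&1+O(\tau)\end{bmatrix}.
\]
Consequently, the smallest eigenvalue of $P_T$ is $\tr(\Sigma_2)=\tau^2(1+o(1))$, with eigenvector $e_n+O(\eta\tau)$. The orthogonal projector onto the retained eigenspace is hence $\Pi=\Pi_0+O(\eta\tau)$, where $\Pi_0=I-e_ne_n^\top$.

The reduced impulse response $C_1\Phi_rB_1$ is that of the system with coefficients $\Pi A\Pi$, $\Pi N_i\Pi$, $\Pi B$ and $C$. It would be identically one for $\Pi=\Pi_0$. By \eqref{chen}, it therefore equals $1+O(\eta\tau)$ in $L^2$. Taking the mean of the error over $\Omega\times[0,1]$, we get $\mathcal E_T\geq\tau(\ell(\mathbf p_d)-O(\eta))$. Thus, $\liminf_{\eta\to0}\mathcal E_T/\tr(\Sigma_2)^{1/2}\geq R$, and $R$ was arbitrary.
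\end{proof}

\subsection{The exponential factor for algebraic Gramians}

The number $p/2$ in the exponent of \eqref{twice} cannot be lowered, even if the prefactor $2$ is replaced by a constant that depends on $H$, $p$ and $T$. To see this, let $q=r=1$,
\[
A=-\tfrac12I_2,\qquad N_1=\nu I_2,\qquad B=C=\diag(2,1),\qquad u\equiv e_2.
\]
Then, $\Sigma=\diag(4,1)$ satisfies \eqref{lmi1} and \eqref{lmi2} with weight $\nu$, and
\[
\|y(t)-y_r(t)\|=\int_0^te^{-(t-s)/2+\nu(W_1(t)-W_1(s))}ds.
\]
For $0<\eta<T/2$, let $Z_\eta$ be the average of $W_1(t)-W_1(s)$ over $s\in[0,\eta]$ and $t\in[T-\eta,T]$. Jensen's inequality gives $\sqrt T\|y-y_r\|_{L^2(0,T)}\geq\eta^2e^{-T/2}e^{\nu Z_\eta}$. The left side of \eqref{twice} is therefore at least $T^{-1/2}\eta^2e^{-T/2}\exp(p\nu^2\E[Z_\eta^2]/2)$. Since $\E[Z_\eta^2]\to T^{2H}$ as $\eta\to0$, the claim follows by fixing a small $\eta$ and letting $\nu\to\infty$.

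\end{document}
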